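# Exact Mini-Batch Thresholds for MMD Quantisation from Biased Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy minimisation of maximum mean discrepancy (MMD) is often run on small mini-batches of candidates, yet its guarantees require the mini-batches to grow and the sampler to be unbiased. We determine what the algorithm converges to when the mini-batch size is fixed and the sampler is biased and dependent. The limit is the MMD projection of the target onto an explicit convex set, and selection with hindsight has the same limiting error. The algorithm is consistent exactly when a mini-batch hits every set with probability at least the target mass of that set, whatever the kernel. At or above this threshold, independent biased mini-batches are at least as accurate as exact Monte Carlo. Below it, with an analytic kernel, thinning can greatly increase the total variation error. We compute the threshold for tempered samplers and show that, for Gaussian targets, keeping one of every two consecutive unadjusted Langevin states removes the discretisation bias entirely.

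## 1 Introduction

We study the approximation of a distribution $\mu$ by equally weighted points selected from the output of a sampler. Teymur et al. (2021) proposed to read this output in mini-batches of size $b$ and to keep, from each, the $s$ points that most reduce the *maximum mean discrepancy* (MMD). For independent candidates from $\mu$, they bounded the mean squared MMD after $m$ iterations by $O(1/b+\log b\log m/m)$. They concluded that $b$ must grow with $m$, and left dependent mini-batches open. The related bounds of Chen et al. (2019, Thms. 1 and 2) and Pronzato (2021) also contain a term that vanishes only as the number of candidates per iteration grows.

A main attraction of MMD thinning is that it can correct a *biased* sampler, such as a tempered or unadjusted Markov chain. This was proved for greedy selection by Riabiz et al. (2022). Li et al. (2024) strengthened it, compressing $n$ biased points to $\sqrt n$ points with MMD $\tilde O(n^{-1/2})$ for suitable kernels. These methods search the whole sample and may discard any part of it. A mini-batch algorithm must take $s$ points from every mini-batch, however poor. This raises a question that we have not found in the literature: *how large must a mini-batch be to remove a given bias, and what is produced when it is too small?*

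Related ideas exist elsewhere. The laws obtainable by selecting from a random set were characterised by Artstein (1983), and in auction theory by Border (1991) and Che et al. (2013). Greedy steering of a running average goes back to Blackwell (1956) and underlies gradient scheduling (Stolyar, 2005). Our Theorem 1 combines these two ideas in a Hilbert space. Dwivedi et al. (2019) showed that two choices per point can greatly reduce discrepancy, for unbiased uniform candidates and a different algorithm.

Our contributions are these:

- We identify the limit for every fixed $b$ and $s$, assuming only a law of large numbers, and obtain a necessary and sufficient condition for consistency.
- We prove a finite-sample bound for biased and dependent mini-batches. For unbiased mini-batches it removes both the $1/b$ term and the logarithms above.
- We show that, for analytic kernels, the limit jumps in total variation when the condition fails.
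- We evaluate the condition for tempering, non-myopic selection and consecutive Markov chain states. For the unadjusted Langevin algorithm on a Gaussian target, $b=2$ suffices at step sizes within logarithmic factors of the largest possible.

Section 2 recalls MMD and Section 3 describes the algorithm. Section 4 gives examples, Section 5 states the theorems, and Section 6 lists open problems. All proofs are in the supplement.

## 2 Background

Let $k$ be a kernel on a measurable space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$. Write $\nu(g)=\int g\,\mathrm d\nu$ and
$$\phi(x):=k(x,\cdot)-\int k(y,\cdot)\,\mathrm d\mu(y),$$
so that $\langle g,\phi(x)\rangle=g(x)-\mu(g)$ for $g\in\mathcal H$. For distributions that integrate $\sqrt{k(x,x)}$, set
$$\mathrm{MMD}(\nu,\nu'):=\|\nu(\phi)-\nu'(\phi)\|,\qquad \mathrm{MMD}(\nu):=\mathrm{MMD}(\nu,\mu)=\|\nu(\phi)\|.$$
The kernel is *characteristic* if $\mathrm{MMD}(\nu,\nu')=0$ implies $\nu=\nu'$. It *separates* $\mu$ if this holds for $\nu'=\mu$. Kernel Stein discrepancies are the case $\phi(x)=k(x,\cdot)$, and can be computed without normalising $\mu$ (Gorham and Mackey, 2017). We also use $\mathrm{TV}(\nu,\nu'):=\sup_A|\nu(A)-\nu'(A)|$.

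## 3 Methods

### 3.1 Mini-Batch Selection

Let $\mathbf x^i=(x^i_1,\dots,x^i_b)$ be the $i$th mini-batch. A *selection* is a vector of multiplicities in
$$\mathcal V:=\Big\{v\in\{0,\dots,r\}^b:\ \textstyle\sum_jv_j=s\Big\}.$$
The default $r=s$ permits repeats and gives Algorithm 3 of Teymur et al. (2021). The choice $r=1$, with $b\ge s$, is the *binary* variant in their Remark 1.

Put $Z(\mathbf x,v):=s^{-1}\sum_jv_j\phi(x_j)$. Starting from $f_0=0$, the algorithm is
$$v^i\in\operatorname*{argmin}_{v\in\mathcal V}\|f_{i-1}+Z(\mathbf x^i,v)\|,\qquad f_i:=f_{i-1}+Z(\mathbf x^i,v^i),\tag{1}$$
with ties broken in a fixed order. Its output $\nu_m:=(ms)^{-1}\sum_{i\le m}\sum_jv^i_j\,\delta(x^i_j)$ satisfies $\mathrm{MMD}(\nu_m)=\|f_m\|/m$. We call it *consistent* if $\mathrm{MMD}(\nu_m)\to0$ almost surely. The algorithm uses no information about the law of the sampler.

### 3.2 Selectable Distributions

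Let $\mathbf x\sim Q$ be a generic mini-batch, and let $N_A$ count its entries in a set $A$. The most mass that a selection can give to $A$, on average, is
$$T(A):=\mathbb E\min\{1,\,rN_A/s\}.$$
When $r=s$ this is $\mathbb P(N_A\ge1)$, the probability that the mini-batch hits $A$. Define
$$\mathcal C:=\{\text{distributions }\nu:\ \nu(A)\le T(A)\text{ for all measurable }A\}.$$

For independent candidates, $Q=q^{\otimes b}$, and $r=s$, taking complements shows that $\mu\in\mathcal C$ if and only if
$$b\ \ge\ b^*:=\inf\{\beta\ge1:\ \mu(B)\ge q(B)^\beta\text{ for all }B\},\tag{2}$$
where $\inf\emptyset=\infty$. Since $1-(1-a)^\beta\le\beta a$, we have $b^*\ge M:=\|\mathrm d\mu/\mathrm dq\|_\infty$, the mean cost of rejection sampling.

## 4 Illustrative Assessment

Take $\mu=N(0,1)$, a squared-exponential kernel and $s=1$. The entries below follow from Section 5 and involve no simulation.

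| Candidates in a mini-batch | Algorithm (1) is consistent for |
|---|---|
| Independent $N(0,\sigma^2)$, $\sigma\ge1$ | exactly $b\ge\sigma^2$, although $M=\sigma$ |
| Independent $N(0,\sigma^2)$, $\sigma<1$ | no $b$ |
| Independent Cauchy | no $b$, although $M<\infty$ |
| Consecutive unadjusted Langevin states, small step | exactly $b\ge2$ |
| The same chain, made lazy | no $b$ |

The failure can be large. The sampler $N(0,0.99^2)$ is within $0.01$ of $\mu$ in total variation. After thinning with $b=2$, the limit is at distance at least $0.24$ from $\mu$, and this distance tends to $1$ as $b\to\infty$.

## 5 Theoretical Assessment

Two assumptions are in force throughout, and $r=s$ unless stated otherwise.

**Standing Assumption 1.** The kernel is measurable and separates $\mu$, the space $\mathcal H$ is separable, and $\int\sqrt{k(x,x)}\,\mathrm d\mu<\infty$.

**Standing Assumption 2.** For each $Q$-integrable $\psi$, almost surely $m^{-1}\sum_{i\le m}\psi(\mathbf x^i)\to Q(\psi)$. The function $\rho(\mathbf x):=\max_j\|\phi(x_j)\|$ is $Q$-integrable.

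This law of large numbers holds for every stationary ergodic sequence of mini-batches. It also holds when the mini-batches form a positive Harris chain, from any starting point.

### 5.1 The Limit and the Threshold

**Theorem 1.** *Let $r\in\{1,s\}$. The minimum $\Phi:=\min_{\nu\in\mathcal C}\mathrm{MMD}(\nu)$ is attained at some $\nu^*$, and the following hold.*

1. *Almost surely, $\mathrm{MMD}(\nu_m,\nu^*)\to0$.*
2. *Almost surely, the smallest MMD over all choices $(v^1,\dots,v^m)\in\mathcal V^m$ also tends to $\Phi$.*
3. *If $k$ is characteristic then, for each $A$, almost surely $\nu_m(A)\to\nu^*(A)$.*

*In particular, Algorithm (1) is consistent if and only if*
$$\mu(A)\le T(A)\quad\text{for all measurable }A.\tag{3}$$

See Appendix A.1. Condition (3) does not involve the kernel and, when repeats are permitted, does not involve $s$. If every candidate has marginal law $\mu$, then (3) holds for every admissible $b$, however dependent the candidates are.

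For a stationary sequence, let $\varrho(n)$ be the maximal correlation between $(\mathbf x^1,\dots,\mathbf x^i)$ and $\mathbf x^{i+n}$, maximised over $i$. Put $\Gamma:=\sum_{n\ge1}\varrho(n)$.

**Theorem 2.** *Let $r\in\{1,s\}$ and let the mini-batches be stationary, with $\Gamma<\infty$ and $R^2:=Q(\rho^2)<\infty$. Set $\sigma_*^2:=\nu^*(\|\phi\|^2)-\Phi^2$ and $C:=\sigma_*^2+2\Gamma R\sigma_*$. Then, for all $m\ge1$,*
$$\mathbb E\,\mathrm{MMD}(\nu_m,\nu^*)^2\le\frac Cm,\qquad \mathbb E\,\mathrm{MMD}(\nu_m)^2\le\Phi^2+C\,\frac{1+\log m}{m}.$$
*Under (3) we have $\nu^*=\mu$, so that $\mathbb E\,\mathrm{MMD}(\nu_m)^2\le C/m$.*

See Appendix A.2. For independent mini-batches $\Gamma=0$. Under (3), the bound $\mu(\|\phi\|^2)/m$ is then precisely the mean squared MMD of $m$ independent draws from $\mu$.

Say that a $q$-invariant Markov chain has *gap* $\gamma>0$ if its transition operator has norm at most $1-\gamma$ on the mean-zero functions in $L^2(q)$. For consecutive blocks of such a chain, $\varrho(n)\le(1-\gamma)^{(n-1)b+1}$, so $\Gamma\le1+1/(b\gamma)$. This covers Markov chain mini-batches without assuming reversibility.

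**Remark 1.** Under (3) alone, no selection rule can improve the order $1/m$. Take $\mu=N(0,I_2)$, independent candidates from $N(0,2I_2)$, $b=2$ and a squared-exponential kernel, and let $g=-k(0,\cdot)$. The candidate nearer the origin has law $\mu$, so the variables $\ell_i:=\min_jg(x^i_j)-\mu(g)$ are independent, centred and non-degenerate. Every selection has MMD at least $(\sum_{i\le m}\ell_i)_+/(m\|g\|)$, and the central limit theorem gives the claim.

### 5.2 Below the Threshold

One might expect $\nu^*$ to be close to $\mu$ in total variation when (3) fails only slightly. This is false for the squared-exponential and inverse multiquadric kernels, and for their Stein kernels when the score of $\mu$ is analytic.

**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^d$ be open and connected, and let every element of $\mathcal H$ be real-analytic. Let $Q=q^{\otimes b}$, where $q$ has a Lebesgue density, and suppose $2\le b<b^*$. Put $g^*:=\nu^*(\phi)$.*

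1. *Almost surely, the proportion of iterations that select $s$ copies of the candidate minimising $g^*$ tends to one. For each $A$, almost surely $\nu_m(A)\to\nu^*(A)$.*
2. *We have $\mathrm d\nu^*/\mathrm dq=b(1-U)^{b-1}$ for a function $U$ that is uniform on $[0,1]$ under $q$. Hence, whatever the target,*
$$\mathrm{TV}(\nu^*,q)=(1-1/b)\,b^{-1/(b-1)}\ \ge\ 1/4.$$
3. *If $b^*=\infty$ and $\mu\ll q$, then $\mathrm{TV}(\nu^*,\mu)\to1$ as $b\to\infty$.*

See Appendix A.3. Below the threshold, the algorithm settles into a fixed best-of-$b$ rule, and non-myopic selection merely duplicates points. MMD gives no sign of the damage in total variation: $q\in\mathcal C$, so $\mathrm{MMD}(\nu^*)\le\mathrm{MMD}(q)$. The result is asymptotic, and the effect may appear slowly when $\Phi$ is small.

### 5.3 Evaluating the Threshold

We begin with independent candidates, which include states from $b$ parallel chains.

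**Theorem 4.** *Let $Q=q^{\otimes b}$.*

1. *Let $\mu\propto e^{-V}$ and $q\propto e^{-\theta V}$, where $0<\theta<1$ and $V:\mathbb R^d\to\mathbb R$ is convex with a unique minimiser. Then $b^*\le\theta^{-d}$, with equality for $V(x)=|x|$.*
2. *If $\mu=N(0,I_d)$ and $q=N(0,\sigma^2I_d)$, then $b^*=\sigma^{\max(d,2)}$ for $\sigma\ge1$, and $b^*=\infty$ for $\sigma<1$.*
3. *Suppose $b^*<\infty$. The binary variant is inconsistent whenever $b/s<M$. For each $c>M$, it is consistent for all sufficiently large $s$ and all $b\ge cs$.*

See Appendix A.4. Teymur et al. (2021) observed empirically that the ratio $s/b$ matters. Part 3 gives it an exact role: non-myopic selection lowers the critical number of candidates per retained point from $b^*$ to $M$ in the limit of large $s$. By part 2 with $d=1$, the saving can be arbitrarily large.

Consecutive states of one chain behave differently.

**Theorem 5.** *Let the mini-batches be consecutive blocks of a stationary $q$-invariant chain with gap $\gamma$. If $0<w_0\le\mathrm d\mu/\mathrm dq\le M<\infty$, then Algorithm (1) is consistent whenever*
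$$b\ge1+2M\gamma^{-1}\max\{1,\log(1/w_0)\}.$$
*Conversely, suppose the chain stays put with probability at least $\epsilon>0$ from every state. Then consistency implies $\epsilon^{b-1}\le\mathrm d\mu/\mathrm dq\le b$.*

See Appendix A.5. Thus no block length corrects a lazy chain for a tempered Gaussian, however mild the tempering.

Finally, let $\mu=N(0,\Lambda^{-1})$ on $\mathbb R^d$ and consider the *unadjusted Langevin algorithm*
$$x_{t+1}=(I-h\Lambda)x_t+\sqrt{2h}\,\zeta_t,\qquad \zeta_t\sim N(0,I),\qquad 0<h\|\Lambda\|<2.$$
Its invariant law has heavier tails than $\mu$, and for small $h$ its consecutive states nearly coincide. Nevertheless, one of them can be selected so as to have law exactly $\mu$. Put $\bar d:=\operatorname{tr}\Lambda/\lambda_{\min}(\Lambda)$.

**Theorem 6.** *There is a universal $c>0$ such that, if*
$$h\operatorname{tr}\Lambda\le c/\log^2(2\bar d),$$
*then pairs of consecutive states of the stationary chain satisfy (3). Algorithm (1) with $b=2$ and $s=1$ is then consistent, with mean squared MMD $O(1/m)$ when $R<\infty$. If $h\operatorname{tr}\Lambda>4\log2$, it is inconsistent.*

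See Appendix A.6. For $\Lambda=I_d$, the theorem permits $h$ of order $1/(d\log^2d)$ and excludes $h>4\log 2/d$.

## 6 Discussion

The mini-batch size needed for consistency is governed by how well a mini-batch covers the target. It does not depend on the kernel or on the number of points required. How the mini-batches are formed matters: parallel chains can succeed where consecutive blocks of any length fail.

We leave three questions open: (i) whether Theorem 6 extends to smooth, strongly log-concave targets with a bounded block length; (ii) whether its logarithmic factor can be removed; and (iii) what replaces (3) when the sampler is restarted from selected points, as in Chen et al. (2019).

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Let $\bar q$ be the sum of the $b$ marginals of $Q$. A *rule* is a measurable map $\pi:\mathcal X^b\to s^{-1}\operatorname{conv}\mathcal V$. It produces the law $\nu_\pi(A):=\mathbb E\sum_j\pi_j(\mathbf x)1_A(x_j)$. The following lemma is a form of the theorems of Artstein and Border, proved here for completeness.

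**Lemma 1.** *The set $\mathcal C$ equals $\{\nu_\pi:\pi\text{ a rule}\}$. The densities of its elements form a convex, weak-$*$ compact subset of $L^\infty(\bar q)$.*

*Proof.* Rules form a convex, weak-$*$ compact subset of $L^\infty(Q)^b$. The map $\pi\mapsto\nu_\pi(g)$ is linear and weak-$*$ continuous for each $g\in L^1(\bar q)$. Hence $\mathcal S:=\{\nu_\pi\}$ is convex and weak-$*$ compact, and clearly $\mathcal S\subseteq\mathcal C$.

Let $\nu\in\mathcal C$, so that $\nu\le T\le\bar q$. Given $g\in L^1(\bar q)$, let $\pi$ fill the candidates to capacity in decreasing order of $g$. Then $\nu_\pi(g>t)=T(g>t)\ge\nu(g>t)$ for all $t$, and so $\nu_\pi(g)\ge\nu(g)$. No $g$ separates $\nu$ from $\mathcal S$, so the Hahn–Banach theorem gives $\nu\in\mathcal S$. ∎

**A Reference Rule:** By Lemma 1, the set $\{\nu(\phi):\nu\in\mathcal C\}$ is convex and weakly compact in $\mathcal H$. It therefore has an element $g^*=\nu^*(\phi)$ of least norm $\Phi$, and $\langle g^*,\nu(\phi)\rangle\ge\Phi^2$ for all $\nu\in\mathcal C$. Write $\nu^*=\nu_\pi$ and define
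$$Y(\mathbf x):=\sum_j\pi_j\phi(x_j),\qquad S(\mathbf x):=\sum_j\pi_j\|\phi(x_j)\|^2,\qquad \ell(\mathbf x):=\min_{v\in\mathcal V}\langle g^*,Z(\mathbf x,v)\rangle.$$
We have $\langle g^*,Y\rangle\ge\ell$ and $Q(\ell)\ge\Phi^2=Q(\langle g^*,Y\rangle)$. So $\langle g^*,Y\rangle=\ell$ almost everywhere, and everywhere after modifying $\pi$ on a null set.

Let $Y_i,S_i,\rho_i$ denote values at $\mathbf x^i$, and put
$$Z_i:=Z(\mathbf x^i,v^i),\qquad e_i:=f_i-ig^*,\qquad \xi_i:=Y_i-g^*,\qquad D_i:=\langle g^*,Z_i-Y_i\rangle\ge0.$$
Note that $\mathrm{MMD}(\nu_m,\nu^*)=\|e_m\|/m$.

**Bound on the Iterates:** By (1) and convexity of the squared norm, every $v\in\mathcal V$ satisfies
$$2\langle f_{i-1},Z_i\rangle+\|Z_i\|^2\le2\langle f_{i-1},Z(\mathbf x^i,v)\rangle+s^{-1}\sum_jv_j\|\phi(x^i_j)\|^2.$$
The right side is linear in $v$, so we may substitute $v=s\pi(\mathbf x^i)$. This gives $2\langle f_{i-1},Z_i-Y_i\rangle+\|Z_i\|^2\le S_i$. Using $\langle g^*,Z_i\rangle=D_i+\langle g^*,\xi_i\rangle+\Phi^2$, we obtain
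$$\begin{aligned}\|e_i\|^2-\|e_{i-1}\|^2&=2\langle f_{i-1},Z_i-Y_i\rangle-2(i-1)D_i+2\langle e_{i-1},\xi_i\rangle+\|Z_i-g^*\|^2\\&\le S_i-\Phi^2-2iD_i+2\langle e_{i-1}-g^*,\xi_i\rangle.\end{aligned}$$
Summing over $i$ yields
$$\|e_m\|^2+2\sum_{i\le m}iD_i\le\sum_{i\le m}(S_i-\Phi^2)+2\sum_{i\le m}\langle e_{i-1}-g^*,\xi_i\rangle.\tag{4}$$

**Part 1:** Almost surely $m^{-1}\sum_{i\le m}\rho_i$ converges. Hence $\max_{i\le m}\rho_i=o(m)$ and $\sum_{i\le m}S_i\le\sum_{i\le m}\rho_i^2=o(m^2)$.

Also $W_m:=\sum_{i\le m}\xi_i=o(m)$. To see this, apply Standing Assumption 2 to the first $n$ coordinates of $Y-g^*$ and to the norm of the remainder, whose mean vanishes as $n\to\infty$.

Since $\|e_i-e_{i-1}\|\le\rho_i+\Phi$, summation by parts gives
$$\sum_{i\le m}\langle e_{i-1}-g^*,\xi_i\rangle=\langle e_m-g^*,W_m\rangle-\sum_{i\le m}\langle e_i-e_{i-1},W_i\rangle=o(m^2).$$
Now (4) gives $\|e_m\|=o(m)$. Consistency is therefore equivalent to $\Phi=0$. Since $k$ separates $\mu$, this is equivalent to $\mu\in\mathcal C$.

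**Part 2:** Part 1 gives the upper bound, so we may assume $\Phi>0$. By Cauchy–Schwarz, every choice of selections has MMD at least $(m\Phi)^{-1}\sum_{i\le m}\ell(\mathbf x^i)$, which tends to $\Phi$.

**Part 3:** Suppose $u\in L^\infty(\bar q)$ annihilates $\mathcal H$ and the constants. Then $u_+\bar q$ and $u_-\bar q$ have equal masses and equal embeddings, so $u=0$. Thus $\mathcal H+\mathbb R$ is dense in $L^1(\bar q)$.

For $g\in\mathcal H+\mathbb R$, part 1 gives $\nu_m(g)\to\nu^*(g)$. Both $\nu^*(|1_A-g|)$ and, by Standing Assumption 2, $\limsup_m\nu_m(|1_A-g|)$ are at most $\bar q(|1_A-g|)$. Letting $g$ approach $1_A$ along a sequence completes the proof. ∎

### A.2 Proof of Theorem 2

We have $\mathbb E\xi_i=0$ and $\mathbb E\|\xi_i\|^2\le\mathbb ES_i-\Phi^2=\sigma_*^2$. The increment $Z_l$ depends only on the first $l$ mini-batches, and $\|Z_l\|\le\rho_l$. Apply the definition of $\varrho$ to each coordinate in an orthonormal basis and then use Cauchy–Schwarz. This gives $\mathbb E\langle Z_l,\xi_i\rangle\le\varrho(i-l)R\sigma_*$ for $l<i$. Hence
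$$\mathbb E\langle e_{i-1}-g^*,\xi_i\rangle=\sum_{l<i}\mathbb E\langle Z_l,\xi_i\rangle\le\Gamma R\sigma_*.$$
Put $a_m:=\sum_{i\le m}i\,\mathbb ED_i\ge0$. Taking expectations in (4) gives
$$\mathbb E\|e_m\|^2+2a_m\le Cm,\tag{5}$$
which proves the first bound.

By summation by parts and (5),
$$\mathbb E\langle g^*,e_m\rangle=\sum_{i\le m}\mathbb ED_i=\frac{a_m}m+\sum_{i<m}\frac{a_i}{i(i+1)}\le\frac{a_m}m+\frac C2\log m.$$
Therefore
$$\mathbb E\|f_m\|^2-m^2\Phi^2=2m\,\mathbb E\langle g^*,e_m\rangle+\mathbb E\|e_m\|^2\le Cm(1+\log m).\qquad∎$$

### A.3 Proof of Theorem 3

Since $b<b^*$, we have $\nu^*(g^*)-\mu(g^*)=\Phi^2>0$. So $g^*$ is a non-constant analytic function, and its level sets are Lebesgue-null. Consequently $U(x):=q\{y:g^*(y)<g^*(x)\}$ is uniform under $q$. Moreover, the difference $G(\mathbf x)$ between the two smallest values of $g^*$ on a mini-batch is positive $Q$-almost surely.

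The identity $\langle g^*,Y\rangle=\ell$ now forces $\pi$ to put all its mass on the candidate minimising $g^*$. This gives $\mathrm d\nu^*/\mathrm dq=b(1-U)^{b-1}$. Thus
$$\mathrm{TV}(\nu^*,q)=\max_{u\in[0,1]}\{1-(1-u)^b-u\}=(1-1/b)\,b^{-1/(b-1)}.$$
The maximum increases with $b$ and equals $1/4$ at $b=2$. This proves part 2.

If iteration $i$ does not select $s$ copies of the minimiser, then $D_i\ge G(\mathbf x^i)/s$. Also $m^{-1}\sum_{i\le m}D_i=m^{-1}\langle g^*,e_m-W_m\rangle\to0$. The upper limiting proportion of such iterations is therefore at most $Q(G\le\eta)$ for each $\eta>0$, and hence is zero. Applying Standing Assumption 2 to the indicator that the minimiser lies in $A$ completes part 1.

For part 3, let $A_b:=\{U\le b^{-1/2}\}$, where $U$ depends on $b$. Then $q(A_b)\to0$, so $\mu(A_b)\to0$. In contrast, $\nu^*(A_b)=1-(1-b^{-1/2})^b\to1$. ∎

### A.4 Proof of Theorem 4

**Parts 1 and 2:** The ratio $\mathrm d\mu/\mathrm dq$ decreases with $V$. By the Neyman–Pearson lemma, it suffices to check (2) on the sets $B=\{V>t\}$.

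Let $F(t):=\operatorname{vol}\{V\le t\}$, and suppose that $\psi:=F^{1/a}$ is concave on $[\min V,\infty)$ for some $a\ge1$. By the Brunn–Minkowski inequality this holds with $a=d$. For $V=|x|^2/2$ it holds with $a=\max(d/2,1)$.

The function $F$ is locally absolutely continuous, with $F(\min V)=0$. Let $E$ be a standard exponential variable. Integration by parts shows that, under $q$, the variable $V$ has hazard rate
$$\frac{F'(t)}{\mathbb E[F(t+E/\theta)-F(t)]}.$$
Its hazard rate under $\mu$ is the case $\theta=1$.

For $u>0$, put $\delta:=\psi(t+u)-\psi(t)$. Then
$$F(t+u/\theta)-F(t)\le(\psi(t)+\delta/\theta)^a-\psi(t)^a\le\theta^{-a}\big[F(t+u)-F(t)\big].$$
The first inequality is concavity, and the second follows by comparing derivatives in $\delta$. So the hazard rate under $\mu$ is at most $\theta^{-a}$ times that under $q$. Integrating gives $b^*\le\theta^{-a}$.

For $V=|x|$ we have $b^*\ge M=\theta^{-d}$. In the Gaussian case $\theta=\sigma^{-2}$. If $\sigma\ge1$, then $b^*\ge M=\sigma^d$, and also $b^*\ge\lim_{t\to\infty}\log\mu(V>t)/\log q(V>t)=\sigma^2$. If $\sigma<1$, then $M=\infty$.

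**Part 3:** Here $T(A)=t(a)$, where $a=q(A)$ and $t(a):=\mathbb E\min\{1,\mathrm{Bin}(b,a)/s\}$. The bound $t(a)\le ba/s$ gives the first claim.

For the second, $t$ increases with $b$, so we may take $b=\lceil cs\rceil$. Fix $a_0\in(1/c,1/M)$. The function $t$ is the Bernstein polynomial of a concave function, so it is concave, and $t(0)=0$. As $s\to\infty$ we have $t(a_0)\to1>Ma_0$. Hence, for large $s$, we have $t(a)\ge Ma\ge\mu(A)$ whenever $a\le a_0$.

For $a\in[a_0,1)$, Chernoff's bound gives $1-t(a)\le e^{-b\,\mathrm{kl}(1/c,\,a)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. The ratio $\mathrm{kl}(1/c,a)/|\log(1-a)|$ is continuous and positive on $[a_0,1)$, and tends to $1-1/c$ as $a\to1$. It is therefore at least some $c_0>0$. Once $c_0b\ge b^*$, we obtain $1-t(a)\le(1-a)^{b^*}\le1-\mu(A)$. The case $a=1$ is trivial. ∎

### A.5 Proof of Theorem 5

Condition (3) states that $\mathbb P(x_1,\dots,x_b\in B)\le\mu(B)$ for all $B$. We use the standard expander-walk estimate (cf. Alon et al., 1995).

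Write the transition operator as $P=\gamma\Pi+(1-\gamma)P'$, where $\Pi$ projects onto constants and $\|P'\|\le1$ on $L^2(q)$. With $a:=q(B^c)$, this gives $\|1_BP1_B\|\le1-\gamma a$. Hence
$$\mathbb P(x_1,\dots,x_b\in B)\le q(B)\,e^{-\gamma a(b-1)}.$$
If $a\le1/(2M)$, the right side is at most $e^{-2Ma}\le1-Ma\le\mu(B)$. Otherwise it is at most $w_0q(B)\le\mu(B)$.

For the converse, (3) gives $\mu(A)\le T(A)\le bq(A)$. It also gives $\mu(B)\ge\mathbb P(x_1,\dots,x_b\in B)\ge\epsilon^{b-1}q(B)$. ∎

### A.6 Proof of Theorem 6

Let $\lambda_j$ be the eigenvalues of $\Lambda$, and put $\tau:=h\operatorname{tr}\Lambda$ and $\varepsilon:=\tau/\bar d=h\lambda_{\min}$. Condition (3) is invariant under invertible linear maps, so we may assume $\mu=N(0,I)$, with density $p$. The coordinates of the chain are then independent autoregressions with coefficients $1-h\lambda_j$ and variances $(1-h\lambda_j/2)^{-1}$.

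At the origin, $\mathrm d\mu/\mathrm dq=\prod_j(1-h\lambda_j/2)^{-1/2}\ge e^{\tau/4}$. Since (3) implies $\mu\le2q$, the last claim of the theorem follows.

For the main claim, assume $\tau\le1/4$. We construct a rule whose law is very nearly $\mu$, and then show that it leaves enough slack to absorb its own error.

**The Midpoint:** Write two consecutive states as $y-z$ and $y+z$. Computing covariances shows that $y$ and $z$ are independent, with
$$y\sim\mu,\qquad z\sim N(0,\Sigma),\qquad \Sigma=\operatorname{diag}\Big(\frac{h\lambda_j}{2-h\lambda_j}\Big).$$
This exactness of the midpoint is familiar from the scheme of Leimkuhler and Matthews (2013). Note that $\operatorname{tr}\Sigma\le\tau$ and $\Sigma\succeq(\varepsilon/2)I$. We must show that, for all $B$,
$$\mathbb P(y-z\in B,\ y+z\in B)\le\mu(B).\tag{6}$$

**An Approximate Rule:** We use alternating sums along lines, as in the Gaussian fixed point walk of Liu et al. (2022). Define
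$$J(x,z):=\sum_{j\ge0}(-1)^jp(x+jz),\qquad\text{so that}\qquad J(x,z)+J(x+z,z)=p(x).$$
Let $\zeta\sim N(0,1)$. Then $p(x+jz)/p(x)=e^{-j\langle x,z\rangle}\,\mathbb Ee^{\mathrm ij|z|\zeta}$. When $\langle x,z\rangle>0$, summing the geometric series gives
$$\frac{J(x,z)}{p(x)}=\mathbb E\operatorname{Re}\frac1{1+e^{-\langle x,z\rangle+\mathrm i|z|\zeta}}\ge\frac12,\tag{7}$$
because $\operatorname{Re}(1+w)^{-1}\ge1/2$ for $|w|<1$.

Given the pair, choose the sign of $z$ so that $\langle y,z\rangle>0$. Select $y-z$ with probability $J(y,z)/p(y)$, and $y+z$ with probability $J(y+z,z)/p(y)$. These probabilities sum to one. By (7), each is at least
$$\frac{p(y+z)}{2p(y)}=\frac{\min\{p(y-z),p(y+z)\}}{2p(y)}.\tag{8}$$
Let $\tilde\nu$ be the law of the selected point.

**Error of the Rule:** Condition on the unordered pair $\pm z$. Fix $x$ and choose the sign so that $\langle x,z\rangle>0$. Two midpoints contribute to the conditional density of the selected point at $x$.

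- The midpoint $x+z$ contributes $J(x+z,z)$.
- The midpoint $x-z$ contributes $J(x,z)$ if $\langle x,z\rangle>|z|^2$, and $J(x-z,-z)$ if $\langle x,z\rangle<|z|^2$.

In the first case the total is exactly $p(x)$. In the second it is $p(x)-\sum_{j\in\mathbb Z}(-1)^jp(x+jz)$.

In the second case, put $a:=|z|$ and $u:=\langle x,z\rangle/a\in(0,a)$, and let $p_1$ be the $N(0,1)$ density. Poisson summation and comparison with an integral give
$$\Big|\sum_{j\in\mathbb Z}(-1)^jp_1(u+ja)\Big|\le\frac2a\sum_{j\ge1}e^{-\pi^2j^2/(2a^2)}\le\frac{2e^{-1/a^2}}a\int_0^\infty e^{-(\pi^2/2-1)t^2/a^2}\,\mathrm dt\le e^{-1/a^2}.$$
Dividing by $p_1(u)\ge p_1(a)$ shows that the relative error in the density is at most $3e^{a^2/2-1/a^2}$, uniformly in $x$.

Since $\tau\le1/4$,
$$\frac{a^2}2-\frac1{a^2}\le\frac{a^2}{4\tau}-\Big(\frac{a^2}{8\tau}+\frac1{a^2}\Big)\le\frac{a^2}{4\tau}-\frac1{\sqrt{2\tau}}.$$
Also $\mathbb Ee^{|z|^2/(4\tau)}=\det(I-\Sigma/(2\tau))^{-1/2}\le\sqrt2$. Averaging over $z$ therefore gives $|\mathrm d\tilde\nu/\mathrm d\mu-1|\le5e^{-1/\sqrt{2\tau}}$. Applying this to both $B$ and $B^c$ yields
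$$\tilde\nu(B)\le\mu(B)+5e^{-1/\sqrt{2\tau}}\,\beta,\qquad\beta:=\min\{\mu(B),\mu(B^c)\}.\tag{9}$$

**Slack in the Rule:** Let $K$ be the random walk Metropolis kernel for $\mu$ with increment $2z$. Its flow out of $B$ is
$$\mathcal F:=\int_BK(x,B^c)\,\mathrm d\mu=\int_{B^c}K(x,B)\,\mathrm d\mu.$$
Integrating (8) over the pairs with exactly one point in $B$ gives
$$\tilde\nu(B)\ge\mathbb P(y-z\in B,\ y+z\in B)+\mathcal F.\tag{10}$$

We bound $\mathcal F$ by the close-coupling argument of Andrieu et al. (2024). Given $|z|$, the event $\langle x,z\rangle\le0$ has probability at least $1/2$. So the acceptance probability from any $x$ is at least $\frac12\mathbb Ee^{-2|z|^2}\ge\frac12e^{-2\tau}\ge\frac14$.

Suppose $|x-x'|\le\eta:=\sqrt\varepsilon/4$, labelled so that $p(x)\ge p(x')$. By Pinsker's inequality, the two proposal laws are within $1/8$ in total variation. Any proposed point is at least as likely to be accepted from $x'$ as from $x$. Hence $K(x,\cdot)$ and $K(x',\cdot)$ share mass at least $1/4-1/8=1/8$.

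It follows that the sets
$$B_1:=\{x\in B:K(x,B^c)<1/16\},\qquad B_2:=\{x\notin B:K(x,B)<1/16\}$$
are at distance at least $\eta$. Let $B_3:=(B_1\cup B_2)^c$. The Gaussian isoperimetric inequality implies $\mu(B_3)\ge\sqrt{2/\pi}\,\eta\min\{\mu(B_1),\mu(B_2)\}$ for any two sets at that distance. Thus $\mu(B_3)\ge\frac\eta2(\beta-\mu(B_3))$, which gives $\mu(B_3)\ge\eta\beta/3$. Since $2\mathcal F\ge\mu(B_3)/16$, we conclude that
$$\mathcal F\ge\sqrt\varepsilon\,\beta/384.\tag{11}$$

**Overall Bound:** By (9)–(11), inequality (6) holds for every $B$ as soon as
$$1920\,e^{-1/\sqrt{2\tau}}\le\sqrt{\tau/\bar d}.$$
Suppose $\tau\le c/\log^2(2\bar d)$ with $c$ a sufficiently small universal constant. Then $e^{-1/(2\sqrt{2\tau})}$ is at most both $\sqrt\tau/1920$ and $\bar d^{-1/2}$, and multiplying these two bounds gives the required inequality. Hence (3) holds.

The chain has gap $\varepsilon$, so Theorems 1 and 2 give consistency and the stated rate. ∎
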